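\documentclass[aip,graphicx]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{float}

\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\calJ}{\mathcal{J}\!}
\newcommand{\id}{\mathrm{id}}

\floatstyle{ruled}
\newfloat{algorithm}{H}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\title{Stationarity of Compressible Generalized Hybrid Monte Carlo
by Maximality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Markov chain Monte Carlo method must leave its target distribution
unchanged.
Fang, Sanz-Serna, and Skeel proved this for hybrid Monte Carlo
with a smooth one-to-one proposal map that need not preserve volume
or be defined everywhere.
The Jacobian enters the Metropolis test,
and the proposal must be reversed by a probability-preserving bijection,
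not necessarily an involution, which is applied on rejection.
This article gives a shorter proof of their theorem.
The accepted probability is the largest part of the target
that still fits under the target after being moved.
Reversibility produces a second such part of equal mass,
so the two coincide, and stationarity follows.
No identity for Jacobians of compositions or for acceptance ratios is needed,
and the reversing map need be neither differentiable nor invertible.
\end{abstract}

\maketitle

\section{Summary}

Much of molecular simulation and Bayesian inference
depends on drawing samples from a density
\[\rho_\mathrm{x}(x)\propto\exp(-V(x)),\quad x\in\mathbb{R}^N,\]
whose normalizing constant is unavailable.
The usual tool is a Markov chain Monte Carlo (MCMC) method
built on the acceptance test of Metropolis {\it et al.}\cite{MRRT53}
Hybrid Monte Carlo (HMC)\cite{DKPR87} and its generalized form\cite{Horo91}
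append auxiliary variables to $x$
and propose moves by a deterministic map $\Psi$ of the resulting phase space.

In 2014, Fang, Sanz-Serna, and Skeel (FSS)\cite{FSS14}
showed how little is required of such a map.
It may compress volume, and it may be undefined on part of phase space.
It is enough that $\Psi$ be reversed by a probability-preserving bijection $R$,
which need not be an involution.
If the acceptance test includes the Jacobian of $\Psi$,
and if $R$ is applied on rejection, then the target is stationary.
This is the main theorem of their paper,
stated in its Sec.~III~A and proved in its Appendix~A.

Given here is a proof of the whole of this theorem from one observation:
{\em the Metropolis test moves as much probability as can be moved
without exceeding the target at either end of the move.}
The map $R\circ\Psi$ exchanges the constraints at the two ends,
so it preserves the largest solution of these constraints.
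Stationarity is then immediate.
The same invariance also gives
the modified detailed balance of the acceptance substep when $R$ is an involution.

The presentation uses measures instead of transition densities.
Apart from their additivity, the only fact needed
is the substitution rule for integrals, applied once, to $\Psi$.

\subsection{Discussion}

The earlier proofs, reviewed in Sec.~\ref{ss:earlier},
calculate how the acceptance probability changes when a move is reversed.
That calculation is absent here.
There is no chain rule, no identity relating the forward and backward ratios,
and no separate treatment of the set where a density vanishes.
One sign that the calculation has been removed, and not just abbreviated,
is that the proof remains valid when $R$ has no Jacobian and no inverse.

The argument is specific to the acceptance function $\min\{1,r\}$,
which is the one in the theorem of FSS.
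Some of the theories for involutions also cover other rules,
such as $r/(1+r)$.
Ergodicity, the other ingredient of convergence, is not addressed.

\subsection{Outline of paper}

Section~\ref{sec:mcmc} fixes notation and reviews earlier work.
Section~\ref{sec:theory} states the method and the theorem,
and Section~\ref{sec:ex} illustrates the hypotheses.
Section~\ref{sec:detail} concerns modified detailed balance.
The complete proof of the theorem is Appendix~\ref{app:stat}.
The other two appendices treat delta-function densities and detailed balance.

\section{MCMC Methods}  \label{sec:mcmc}

\subsection{Stationarity in terms of measures}

Boldface denotes random variables.
All sets and maps are Borel measurable, and all measures are nonnegative.
For a map $F$ and a measure $\beta$ concentrated on its domain,
let $F\beta$ be the result of moving $\beta$ by $F$:
\[(F\beta)(B)=\beta(\{z : F(z)\in B\}).\]
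Thus $GF\beta=(G\circ F)\beta$.
Write $\beta\le\gamma$ if $\beta(B)\le\gamma(B)$ for every set $B$.
Moving measures by a map preserves sums, inequalities, and total mass.

A step of a Markov chain satisfies {\em stationarity} for a distribution $\mu$
if an input with distribution $\mu$ gives an output with distribution $\mu$.

\subsection{Earlier demonstrations}  \label{ss:earlier}

FSS write the transition density in terms of delta functions
and obtain three integrals.
They change variables by $R\circ\Psi$ in the first and by $R^{-1}$ in the third.
The chain rule for the Jacobians of $R\circ\Psi$ and $\Psi\circ R\circ\Psi$,
together with the transformation law of the density under $R$,
shows that the first integral cancels the second.
The use of $R\circ\Psi$ and the cancellation to aim for are both taken from them.

Another line of work, going back to Green\cite{Gree95} in 1995
and Tierney\cite{Tier98} in 1998, treats a proposal $\phi$ that is an involution.
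General accounts are given by Andrieu, Lee, and Livingstone,\cite{AnLL20}
by Glatt-Holtz, Krometis, and Mondaini,\cite{GlKM20}
and by Thin {\it et al.}\cite{Thin20}
The standard argument restricts attention to a set
where the acceptance ratio $r$ is positive and finite,
proves $r\circ\phi=1/r$, invokes $\min\{1,r\}=r\min\{1,1/r\}$,
and changes variables to get detailed balance.
Cornish and Wang\cite{CoWa26} recently gave a categorical treatment.
To apply these results one takes $\phi=R\circ\Psi$.
But then $\phi\circ\phi=R\circ R$,
so this covers only the case where $R\circ R=\id$ on the domain of $\Psi$.
The survey of Bou-Rabee and Sanz-Serna\cite{BoSa18} takes $R$ to be a linear
involution, and the generalized Metropolis--Hastings method of
Song and Tan\cite{SoTa20} is based on an orthogonal symmetry of the target.

Several other ingredients are also known.
For $R=\id$, Neklyudov and Welling\cite{NeWe20} express stationarity
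as an equality of two minima, and as invariance of the accepted probability;
the latter invariance also appears in Ref.~\onlinecite{CoWa26}.
The Metropolis rule is known to be extremal
among rules that satisfy detailed balance.\cite{Pesk73,Tier98,BiDi01}
The largest measure below two given ones is familiar from
maximal coupling.\cite{Lind92}
The contribution here is to use an extremal property, stated without reference
to $R$ or to balance, as the {\em means of proving} stationarity.

\section{General Theory}  \label{sec:theory}

\subsection{The method and the theorem}

Phase space is a set $Z\subset\mathbb{R}^d$ of points $z=(x,y)$.
On it is given a probability distribution $\mu$ with density $\rho$,
whose $x$-marginal is the target.

The proposal is a one-to-one map $\Psi$ from a set $\Omega\subset Z$ into $Z$.
It is the restriction to $\Omega$ of a $C^1$ map on an open set,
with Jacobian $\calJ\Psi=\det\partial_z\Psi$.
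Smoothness is used only through the substitution rule
\begin{equation}  \label{eq:sub}
\mu(\Psi(A))=\int_A\rho\circ\Psi\cdot|\calJ\Psi|\,\rmd z,
\quad A\subset\Omega.
\end{equation}

The reversing map $R:Z\to Z$ preserves probability,
\begin{equation}  \label{eq:pres}
R\mu=\mu,
\end{equation}
and satisfies
\begin{equation}  \label{eq:rev}
R\circ\Psi(\Omega)\subset\Omega,\qquad
\Psi\circ R\circ\Psi=R\quad\mbox{on }\Omega.
\end{equation}

\begin{algorithm}
\caption{The compressible generalized Monte Carlo step of FSS}
\label{alg:one}
The current state is $\bfz=(\bfx,\bfy)$.

\qquad(1) Draw $\bfy'$ from the conditional distribution of $y$
given $x=\bfx$, and put $\bfz'=(\bfx,\bfy')$.

\qquad(2a) If $\bfz'\in\Omega$, move to $\Psi(\bfz')$ with probability
\[\min\left\{1,\frac{\rho(\Psi(\bfz'))}{\rho(\bfz')}|\calJ\Psi(\bfz')|\right\},\]
\qquad\qquad taken to be 1 if $\rho(\bfz')=0$.

\qquad(2b) If no move was made in (2a), move to $R(\bfz')$.
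\end{algorithm}

\noindent{\bf Theorem.}
{\em Let $\Psi$ be as above, and let $R$ satisfy
Eqs.~(\ref{eq:pres}) and~(\ref{eq:rev}).
Then substeps~(1) and~(2) of Algorithm~\ref{alg:one}
each satisfy stationarity for $\mu$, and hence so does the complete step.}

\medskip
The proof is in Appendix~\ref{app:stat}.

{\it Notes.}
(i) This contains the theorem of FSS.
They assume that $R$ is a bijection with $\rho\circ R=\rho/|\calJ R|$,
which is Eq.~(\ref{eq:pres}) written for densities.
They also assume that $R\circ\Psi$ is a bijection of $\Omega$
and that $\Psi^{-1}=R^{-1}\circ\Psi\circ R$.
Evaluating this identity at $\Psi(z)$ and applying $R$ gives Eq.~(\ref{eq:rev}).
(ii) Since the substeps are treated separately,
substep~(1) may be replaced by any partial refreshment that preserves $\mu$.

\subsection{Conservation laws}  \label{ss:cons}

FSS also allow a density $\rho=g\cdot\delta\circ c$,
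where $\delta$ is the Dirac delta function
and $c:\mathbb{R}^d\to\mathbb{R}^k$ is conserved by the proposal.
The delta functions then cancel in the acceptance ratio,
leaving $g$ in place of $\rho$.
To give this a precise meaning,
let $c$ be $C^1$ with derivative of rank $k$ wherever $c=0$,
and let $\Psi$ be the restriction of a $C^1$ diffeomorphism
from an open set $U\supset\Omega$ onto an open set, with $c\circ\Psi=c$ on $U$.

The theorem holds in this case too.
In its proof, read $g$ for $\rho$ and $\delta(c(z))\rmd z$ for $\rmd z$.
The only thing to check is the corresponding form of
the substitution rule~(\ref{eq:sub}),
which is derived for completeness in Appendix~\ref{app:delta}.

\section{Two Examples}  \label{sec:ex}

\subsection{Reversal by a quarter turn}

Let $\mu$ be the standard Gaussian distribution in the plane, and let
\[\Psi(x,y)=(\sinh x,\,\sinh^{-1}y),\qquad R(x,y)=(-y,x).\]
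The rotation $R$ preserves $\mu$, and
\[\Psi\circ R\circ\Psi(x,y)=\Psi(-\sinh^{-1}y,\,\sinh x)=(-y,x),\]
so the theorem applies with $\Omega=\mathbb{R}^2$.
Here $\calJ\Psi=\cosh x/\sqrt{1+y^2}$, so volume is not preserved.
Also, $R$ and $R\circ\Psi$ both square to $-\id$, so neither is an involution.

Now append an independent variable $u$, uniform on $[0,1)$,
which $\Psi$ leaves alone and $R$ sends to $2u\bmod 1$.
Equations~(\ref{eq:pres}) and~(\ref{eq:rev}) still hold,
although $R$ is discontinuous and two-to-one.
The hypotheses are therefore strictly weaker than those of FSS.

\subsection{Isokinetic HMC}

The isokinetic method of FSS has $y=p\in\mathbb{R}^N$ and density proportional to
$\exp(-V(x))\delta(p\T p-N)$.
Its proposal is a symmetric composition of the exact flows of
\[f^\mathrm{A}=\left[\begin{array}{c}(1-1/N)p\\0\end{array}\right],\quad
f^\mathrm{B}=\left[\begin{array}{c}0\\F-(p\T F/p\T p)\,p\end{array}\right],\]
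where $F=-\nabla V$.
If $V$ is $C^2$ on $\mathbb{R}^N$, both flows are diffeomorphisms of
$U=\{p\ne0\}$ that conserve $c=p\T p-N$.
Both are reversed by $R(x,p)=(x,-p)$,
and hence so is any symmetric composition of them.
Since $R$ preserves $\mu$, Sec.~\ref{ss:cons} gives stationarity.

\section{Modified Detailed Balance}  \label{sec:detail}

For a transition density $\rho(z'|z)$,
FSS define {\em modified detailed balance} by
\[\rho(z'|R(z))\rho(z)=\rho(z|R(z'))\rho(z').\]
In terms of random variables:
if $\bfz$ has distribution $\mu$
and $\bfz'$ is the result of a transition from $R(\bfz)$,
then $(\bfz,\bfz')$ and $(\bfz',\bfz)$ have the same distribution.

Under the hypotheses of the theorem,
{\em substep~(2) satisfies modified detailed balance if $R\circ R=\id$.}
FSS establish this by a second calculation, in their Appendix~D.
Appendix~\ref{app:detail} below reads it off from the proof of stationarity.

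\appendix

\section{Demonstration of Stationarity}  \label{app:stat}

Substep~(1) keeps the marginal distribution of $x$
and supplies the correct conditional distribution of $y$, so it preserves $\mu$.

For substep~(2), let $\alpha$ be the accepted part of $\mu$.
It is concentrated on $\Omega$, where its density is
\[\min\{\rho,\ \rho\circ\Psi\cdot|\calJ\Psi|\}.\]
For any measure $\beta$ concentrated on $\Omega$,
\begin{equation}  \label{eq:max}
\beta\le\alpha\quad\Longleftrightarrow\quad
\beta\le\mu\ \mbox{ and }\ \Psi\beta\le\mu.
\end{equation}
Indeed, since $\Psi$ is one-to-one, $\Psi\beta\le\mu$ means that
$\beta(A)\le\mu(\Psi(A))$ for all $A\subset\Omega$.
By Eq.~(\ref{eq:sub}), the right-hand side thus bounds $\beta(A)$
by the integral over $A$ of each of the two entries of the minimum.
This is the same as bounding it by the integral of the minimum:
split $A$ according to which entry is smaller.

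In particular, $\alpha\le\mu$ and $\Psi\alpha\le\mu$.
Now take $\beta=R\Psi\alpha$.
By Eqs.~(\ref{eq:pres}) and~(\ref{eq:rev}), it is concentrated on $\Omega$, and
\[\beta=R(\Psi\alpha)\le R\mu=\mu,\qquad
\Psi\beta=R\alpha\le R\mu=\mu.\]
Hence $\beta\le\alpha$ by Eq.~(\ref{eq:max}).
The two measures have the same finite mass, so
\begin{equation}  \label{eq:inv}
R\Psi\alpha=\alpha.
\end{equation}
Applying $\Psi$ gives $R\alpha=\Psi\alpha$.
The output of substep~(2) therefore has distribution
\[\Psi\alpha+R(\mu-\alpha)=R\mu=\mu.\qquad\square\]

\section{Derivation of the Substitution Rule for a Conservation Law}
\label{app:delta}

Make the assumptions of Sec.~\ref{ss:cons}.
The measure $\rmd\lambda=\delta(c(z))\rmd z$ is defined by
\[\int h\,\rmd\lambda
=\lim_{\varepsilon\to0}\int h\cdot\delta_\varepsilon\circ c\,\rmd z\]
for continuous $h$ of compact support,
where $\delta_\varepsilon$ is a standard mollifier.
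The limit exists because, near its zero set,
$c$ can be taken as $k$ of the local coordinates.
If the support of $h$ lies in $\Psi(U)$,
the ordinary substitution rule and $c\circ\Psi=c$ give
\[\int_{\Psi(U)}h\cdot\delta_\varepsilon\circ c\,\rmd z
=\int_U h\circ\Psi\cdot|\calJ\Psi|\cdot\delta_\varepsilon\circ c\,\rmd z.\]
The function $h\circ\Psi\cdot|\calJ\Psi|$ is continuous with compact support
in $U$, so in the limit
\[\int_{\Psi(U)}h\,\rmd\lambda
=\int_U h\circ\Psi\cdot|\calJ\Psi|\,\rmd\lambda.\]
Such test functions determine a locally finite measure on $\Psi(U)$,
so the equality extends to all measurable $h\ge0$.
Taking $h$ equal to $g$ on $\Psi(A)$ and to zero elsewhere yields
\[\mu(\Psi(A))=\int_A g\circ\Psi\cdot|\calJ\Psi|\,\rmd\lambda,
\quad A\subset\Omega.\]

\section{Demonstration of Modified Detailed Balance}  \label{app:detail}

Let $R\circ R=\id$.
The starting point $\bfw=R(\bfz)$ has distribution $\mu$, and $\bfz=R(\bfw)$.
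The distribution of $(\bfz,\bfz')$ is therefore the sum of two parts.
The rejected part is the image of $\mu-\alpha$ under
$w\mapsto(R(w),R(w))$, which is symmetric.
The accepted part is the image of $\alpha$ under $w\mapsto(R(w),\Psi(w))$.
By Eq.~(\ref{eq:inv}), this image is unchanged
if $w$ is first replaced by $R\circ\Psi(w)$.
By Eq.~(\ref{eq:rev}), that replacement turns the pair into $(\Psi(w),R(w))$.
So the accepted part is symmetric too. $\square$

\end{document}
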